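\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\sfat}{\mathsf{sfat}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\Loss}{\mathsf{Loss}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}

\title{Finite fat-shattering dimension implies quantum stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner for quantum states, or for real-valued functions, is \emph{stable} if its output has a noticeable chance of being uniformly close to one fixed hypothesis. Arunachalam, Quek and Smolin gave an accurate stable learner for every class of finite sequential fat-shattering dimension, even when the labels are imprecise. They construct a robust online learner and run it inside a recursive tournament. Is either ingredient needed?

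\vspace{2mm}
We give a short proof of their theorem, with all of its constants, that uses neither. Our learner cuts the sample into blocks, fits any consistent function to each block, and outputs the pointwise interquartile mean. Its accuracy and its stability follow from a single inequality, whose only combinatorial input is the Sauer--Shelah lemma. The proof also gives more. The ordinary fat-shattering dimension $d$ suffices, the stability probability is an absolute constant, and at precision $\zeta$ the factor $(4/\zeta)^{d+1}$ in the sample complexity becomes $O(2^d/\zeta^2)$.
\end{abstract}

\section{Introduction}

Full tomography of a quantum state is exponentially expensive in the number of qubits. Predicting how the state responds to most measurements from a given distribution is far cheaper~\cite{Aar07}. Two successful runs of such a learner may, however, return hypotheses that disagree badly on rare measurements. Arunachalam, Quek and Smolin~\cite{AQS21} introduced \emph{quantum stability} to describe learners whose runs have a noticeable chance of nearly agreeing on all measurements at once. Their main theorem derives stability from online learnability. This paper gives a direct proof of that theorem.

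\subsection{Background: the models}

\noindent\textbf{Learning from imprecise examples.} A state $\rho$ defines a function $E\mapsto\Tr(E\rho)$ on two-outcome measurements. More generally, let $\Cc$ be a known class of $[0,1]$-valued functions and let $c\in\Cc$ be unknown. The learner sees random points $x\sim D$, each with a label that is within $\zeta$ of $c(x)$.

\vspace{1mm}
\noindent\textbf{Online learning.} Here an adversary presents the points one by one. The relevant parameter is the sequential fat-shattering dimension $\sfat$~\cite{RST10}. It is at least the fat-shattering dimension $\fat$, which governs learning from random examples.

\vspace{1mm}
\noindent\textbf{Stability.} Let $\T(r,f)$ be the set of functions that differ from $f$ by less than $r$ at every point. A learner is stable if its output lands in one such ball with noticeable probability. The centre $f$ should also be accurate, meaning that $\Loss_D(f,c,r)=\Pr_{x\sim D}[|f(x)-c(x)|>r]$ is small.

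\subsection{Overview of results}

The main theorem of~\cite{AQS21}, in its precise form, is the following.

\begin{result}[{\cite[Theorem 4.6]{AQS21}}]\label{res:aqs}
Let $\alpha>0$, $\zeta\in(0,1]$ and $\Cc\subseteq[0,1]^\X$ with $\sfat_{2\zeta}(\Cc)=d$. There is a learner $G$ using at most
\[
T=\Big(2(4/\zeta)^{d+1}+1\Big)\frac{d\ln(1/\zeta)}{\alpha}
\]
examples with the following property. For every $c\in\Cc$ and every distribution $D$, if $S$ is a sample of $\zeta$-precise examples, then some $f$ satisfies
\[
\Pr[G(S)\in\T(11\zeta,f)]\ge\frac{\zeta^d}{2(d+1)}
\qquad\text{and}\qquad
\Loss_D(f,c,12\zeta)\le\alpha .
\]
\end{result}

We deduce it from Theorem~\ref{thm:main}, which assumes only $\fat_{2\zeta}(\Cc)\le d$, uses at most $2^{d+4}d\ln(1/\zeta)/(\alpha\zeta^2)$ examples, and lands in the ball with probability at least $1/11$. The whole proof is in Sections~\ref{sec:key} and~\ref{sec:proof}.

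\subsection{Proof techniques}

Fitting a consistent function to one block of examples produces a random member of $\Cc$, with some law $\mu$. We make no attempt to concentrate $\mu$. We take the centre $f$ to be a pointwise average under $\mu$, and the learner outputs the same average of independent draws from $\mu$. There are three steps.

\paragraph{1. An inequality for partial functions.} Comparing a real value with a threshold, with a margin, gives one of three answers: high, low or undecided. The Sauer--Shelah lemma counts only the patterns that have no undecided entry. We show that this count is enough, by applying it to a randomly thinned and randomly labelled sample (Lemma~\ref{lem:key}).

\paragraph{2. The centre is accurate.} Applied to functions evaluated at random points, the inequality shows that there are few points at which $g\sim\mu$ is often wrong (Lemma~\ref{lem:acc}).

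\paragraph{3. The output is close to the centre.} Applied to points evaluated at random functions, it shows that the empirical average is close to $f$ on the whole domain (Lemma~\ref{lem:stab}).

\paragraph{Comparison to prior work.} The proof in~\cite{AQS21} adapts the tournament of Bun, Livni and Moran~\cite{BLM20}; see also~\cite{JKT20}. It needs a robust online algorithm with a mistake bound, recursively defined distributions that force mistakes by guessing labels, a bound on the cost of sampling from them, a cutoff, and a generalization lemma. None of these appears here. The bounds in~\cite{BLM20} were later corrected from exponential to doubly exponential in $d$, since a tournament of depth $d$ involves up to $2^d$ guesses. The proof of~\cite[Lemma 4.3]{AQS21} accounts for only $d$ guesses and seems to be affected in the same way. Our argument establishes Result~\ref{res:aqs} as stated.

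A second route uses the irreducible subclasses of Ghazi et al.~\cite{GGKM21}. Golowich~\cite{Gol21} extended it to real-valued classes and obtained stability in the supremum norm, with a doubly exponential bound on the number of candidate hypotheses. Better bounds are now known for Boolean classes, both for exact stability (see~\cite[Section 25.3]{Zha26}) and for private learning~\cite{MY26}. All of these arguments rely on a sequential dimension.

Several of our ingredients are borrowed. Aggregating runs to stabilize a learner goes back to bagging~\cite{Bre96}, and it is used for pointwise replicability in~\cite{HIY25}. Approximating a mixture of hypotheses by sampling, through Assouad's bound on the dual dimension~\cite{Ass83}, is the method of Moran and Yehudayoff~\cite{MY16}. It was extended to real values in~\cite{HKS19}. Conditioning on the points that are often mispredicted is taken from Aden-Ali et al.~\cite{AHLZ24}. For partial functions and their use in real-valued learning, see~\cite{Lon01,AHHM21,AMM26}.

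Lemma~\ref{lem:key} combines the ghost sample of Vapnik and Chervonenkis~\cite{VC71} with random thinning in the style of Clarkson and Shor~\cite{CS89}. Closely related deviation bounds, without our logarithmic factor, were recently proved by Alon, Hanneke, Moran and Waknine~\cite{AHMW26} and by Zou~\cite{Zou26}, using disambiguation and chaining. We do not use them: the lemma has a short direct proof and supplies the explicit constants that Result~\ref{res:aqs} requires.

\subsection{Further consequences}

With the ordinary mean in place of the interquartile mean, the learner outputs a density matrix, for any set of measurements (Section~\ref{sec:quantum}). Since only $\fat$ is needed, the implication from pure differential privacy to stability reduces to a standard packing argument (Section~\ref{sec:dp}).

\paragraph{Open questions.}
\begin{enumerate}
\item What is the optimal sample complexity of stable learning in terms of $\fat$, and in terms of $\sfat$?
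\item Is there a comparable theorem when the examples are not independent, because the label errors are chosen after the whole sample has been seen?
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation.} Throughout, $\Cc\subseteq[0,1]^\X$ is nonempty and $\|h\|_\infty=\sup_{x\in\X}|h(x)|$. As usual, all functions and suprema that we integrate are assumed to be measurable.

\subsection{The learning model}

A \emph{$\zeta$-precise example} for $c$ and $D$ is a random pair $(x,y)$ with $x\sim D$ and $|y-c(x)|<\zeta$. As in~\cite[Section 4]{AQS21}, a sample consists of independent copies of such a pair. The label may be $y=\widehat c(x)$ for an adversarially chosen function $\widehat c$, or it may be random, with any bias. The learner knows $\Cc$, $\zeta$ and $\alpha$. The centre $f$ may depend on the law of $(x,y)$, but not on the sample.

\subsection{Combinatorial parameters}

\paragraph{Fat-shattering dimensions.} Points $x_1,\dots,x_k$ are \emph{$\gamma$-shattered} by $\Cc$ if there are thresholds $a_1,\dots,a_k$ such that, for each $b\in\{0,1\}^k$, some $g\in\Cc$ has $g(x_j)\ge a_j+\gamma$ whenever $b_j=1$ and $g(x_j)\le a_j-\gamma$ whenever $b_j=0$. The largest such $k$ is $\fat_\gamma(\Cc)$. Allowing $x_j$ and $a_j$ to depend on $b_1,\dots,b_{j-1}$ defines $\sfat_\gamma(\Cc)$. In particular, $\fat_\gamma(\Cc)\le\sfat_\gamma(\Cc)$.

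\paragraph{Partial functions.} A \emph{partial function} on a set $Z$ is a map $\psi:Z\to\{0,1,\star\}$. A family $\Fe$ of partial functions \emph{shatters} a set if every $\{0,1\}$-labelling of that set is the restriction of a member of $\Fe$. The largest size of a shattered set is $\VC(\Fe)$.

\begin{lemma}[Sauer--Shelah~\cite{Sau72,She72}]\label{lem:sauer}
A subset of $\{0,1\}^k$ that shatters no $v+1$ coordinates has at most $\sum_{j\le v}\binom kj$ elements.
\end{lemma}

For $s\in(0,1]$ this sum is at most $\sum_j\binom kj s^{j-v}=s^{-v}(1+s)^k$.

\section{A sampling inequality for partial functions}\label{sec:key}

The next lemma compares how often a partial function equals $1$ in the population with how often it is nonzero in a sample.

\begin{lemma}[Key lemma]\label{lem:key}
Let $\Fe$ be a nonempty family of partial functions on $Z$ with $\VC(\Fe)\le v$, and let $z_1,\dots,z_N$ be independent draws from a distribution $P$ on $Z$. For $\psi\in\Fe$ put
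\[
u_i(\psi)=P(\psi=1)-\mathbf 1[\psi(z_i)\ne0].
\]
Then, for all $\lambda,s\in(0,1]$,
\[
\Ex\,\sup_{\psi\in\Fe}\ \sum_{i=1}^N\ln\big(1+\lambda u_i(\psi)\big)\ \le\ v\ln(1/s)+N\lambda s .
\]
\end{lemma}

\begin{proof}
Draw fresh independent points $z_1',\dots,z_N'\sim P$. Independently for each $i$, record the pair $(z_i,0)$, record the pair $(z_i',1)$, or record nothing, with respective probabilities
\[
\frac{\lambda}{1+\lambda},\qquad\frac{\lambda}{1+\lambda},\qquad\frac{1-\lambda}{1+\lambda}.
\]
Let $q$ be the probability that some $\psi\in\Fe$ \emph{fits} the record, meaning that $\psi(z)=b$ for every recorded pair $(z,b)$. We estimate $q$ in two ways.

First condition on $z_1,\dots,z_N$. A fixed $\psi$ fits with probability
\[
\prod_{i=1}^N\frac{\lambda\mathbf 1[\psi(z_i)=0]+\lambda P(\psi=1)+1-\lambda}{1+\lambda}
=\prod_{i=1}^N\frac{1+\lambda u_i(\psi)}{1+\lambda}.
\]
Hence $q\ge(1+\lambda)^{-N}\,\Ex\sup_\psi\prod_i(1+\lambda u_i(\psi))$.

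Now condition instead on the set of recorded indices, of size $k$ say, and on the recorded points. A recorded point has law $P$ whichever label it carries, so the $k$ labels are still independent fair bits. The strings in $\{0,1\}^k$ that are fitted by members of $\Fe$ shatter no $v+1$ coordinates. By Lemma~\ref{lem:sauer}, the conditional probability of a fit is at most $s^{-v}\big(\frac{1+s}2\big)^k$. Averaging over the binomial variable $k$ gives
\[
q\le s^{-v}\Big(\frac{1-\lambda}{1+\lambda}+\frac{2\lambda}{1+\lambda}\cdot\frac{1+s}2\Big)^N
=s^{-v}\Big(\frac{1+\lambda s}{1+\lambda}\Big)^N .
\]

Together the two estimates give $\Ex\sup_\psi\prod_i(1+\lambda u_i(\psi))\le s^{-v}e^{N\lambda s}$. Take logarithms and apply Jensen's inequality.
\end{proof}

\section{Finite fat-shattering dimension implies stability}

\subsection{The stable learner}\label{sec:proof}

\begin{theorem}\label{thm:main}
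Let $\alpha\in(0,1]$ and $\zeta\in(0,1/8]$, and let $d\ge1$ be an integer with $\fat_{2\zeta}(\Cc)\le d$. Algorithm~\ref{alg} uses at most $2^{d+4}d\ln(1/\zeta)/(\alpha\zeta^2)$ examples. Given $\zeta$-precise examples for any $c\in\Cc$ and any $D$, its output $h$ satisfies
\[
\Pr[h\in\T(11\zeta,f)]\ge\frac1{11}
\]
for some fixed $f$ with $\Loss_D(f,c,6\zeta)\le\alpha$.
\end{theorem}

Let $\varphi:[0,1]\to[0,1]$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac34,1]$, and be linear in between. It is nondecreasing and $2$-Lipschitz.

\begin{algorithm}[H]
\caption{The stable learner}\label{alg}
\begin{enumerate}
\item Draw $L=\lfloor2^{d-1}\zeta^{-2}\ln(1/\zeta)\rfloor$ blocks, each of $m=\lfloor32d/\alpha\rfloor$ examples.
\item For each $i$, apply one fixed rule to block $i$ to choose $g_i\in\Cc$ with $|g_i(x)-y|<\zeta$ for every example $(x,y)$ in the block. Such a function exists, since $c$ is one.
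\item Let $\widehat F_x(t)$ be the fraction of indices $i$ with $g_i(x)>t$. Output $h(x)=\int_0^1\varphi\big(\widehat F_x(t)\big)\,dt$.
\end{enumerate}
\end{algorithm}

\paragraph{Intuition and the choice of centre.} Without $\varphi$, the integral would be the mean of $g_1(x),\dots,g_L(x)$. The effect of $\varphi$ is to discard the lowest and highest quarters of these values. The functions $g_i$ are independent and have a common law $\mu$, and the centre is the population version of $h$:
\[
F_x(t)=\Pr_{g\sim\mu}[g(x)>t],\qquad f(x)=\int_0^1\varphi\big(F_x(t)\big)\,dt .
\]

\subsubsection{The centre is accurate}

Call a point $x$ \emph{$\tau$-bad} if there is a sign $\xi(x)\in\{\pm1\}$ with
\[
\Pr_{g\sim\mu}\big[\xi(x)\,(g(x)-c(x))\ge6\zeta\big]>\tau .
\]

\begin{lemma}[Bad points are rare]\label{lem:acc}
For any block size $m$ and any $\tau,s\in(0,1]$, the set $B$ of $\tau$-bad points satisfies
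\[
D(B)\Big(\tau-\frac s{\ln2}\Big)\le\frac{d\log_2(1/s)+1}{m+1}.
\]
\end{lemma}

\begin{proof}
Assume $\beta=D(B)>0$, and let $P$ be $D$ conditioned on $B$. For $g\in\Cc$ define a partial function on $B$ by
\[
\psi_g(x)=\begin{cases}
1&\text{if }\xi(x)(g(x)-c(x))\ge6\zeta,\\
0&\text{if }\xi(x)(g(x)-c(x))\le2\zeta,\\
\star&\text{otherwise.}
\end{cases}
\]
A set shattered by this family is $2\zeta$-shattered by $\Cc$, with thresholds $c(x)+4\zeta\xi(x)$. So the family has $\VC$ dimension at most $d$. Put $p=P(\psi_{g_1}=1)$. Averaging the definition of a bad point over $x\sim P$ gives $\Ex\,p\ge\tau$.

Let $N$ be the number of examples in the first block whose points lie in $B$. Given $N$, these points are independent draws from $P$. At each of them $|g_1-c|<2\zeta$, so $\psi_{g_1}$ vanishes there and $u_i(\psi_{g_1})=p$. Lemma~\ref{lem:key} with $\lambda=1$, and the inequality $p\le\log_2(1+p)$ on $[0,1]$, give
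\[
N\,\Ex[p\mid N]\le d\log_2(1/s)+\frac{Ns}{\ln2}.
\]
Add the inequality $\Ex[p\mid N]\le1$, divide by $N+1$, and average over $N$:
\[
\tau\le\Ex\,p\le\big(d\log_2(1/s)+1\big)\,\Ex\frac1{N+1}+\frac s{\ln2}.
\]
Finally, $N$ is binomial with parameters $m$ and $\beta$, so $\Ex\frac1{N+1}=\frac{1-(1-\beta)^{m+1}}{(m+1)\beta}\le\frac1{(m+1)\beta}$.
\end{proof}

\subsubsection{The output is close to the centre}

\begin{lemma}[Uniform closeness]\label{lem:stab}
For any law $\mu$ on $\Cc$ and any nondecreasing $2$-Lipschitz $\varphi:[0,1]\to[0,1]$, we have $\Ex\|h-f\|_\infty\le10\zeta$.
\end{lemma}

\begin{proof}
Fix $t\in[0,1-4\zeta]$. For $x\in\X$ define a partial function on $\Cc$ by
\[
\psi_x(g)=\begin{cases}
1&\text{if }g(x)>t+4\zeta,\\
0&\text{if }g(x)\le t,\\
\star&\text{otherwise,}
\end{cases}
\]
and let $\psi'_x$ be $\psi_x$ with $0$ and $1$ exchanged. Let $\Fe$ consist of all the $\psi_x$, all the $\psi_x'$, and the constant $0$.

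We claim that $\VC(\Fe)\le v:=2^{d+1}-1$; the argument is Assouad's. Suppose that $\Fe$ shatters $2^{d+1}$ functions, and index them as $g^b$ with $b\in\{0,1\}^{d+1}$. For each $j$, the nonconstant labelling $g^b\mapsto b_j$ is realized by $\psi_{x_j}$ or $\psi'_{x_j}$ for some point $x_j$. Then the functions $g^b$ $2\zeta$-shatter $x_1,\dots,x_{d+1}$, with every threshold equal to $t+2\zeta$. This contradicts $\fat_{2\zeta}(\Cc)\le d$.

We apply Lemma~\ref{lem:key} to $\Fe$ and the sample $g_1,\dots,g_L\sim\mu$, with $\lambda=4\zeta\le\frac12$ and $s=\zeta$. Write $\bar u(\psi)=\frac1L\sum_iu_i(\psi)$ and $\Delta_t=\sup_{\psi\in\Fe}\bar u(\psi)$. The constant $0$ shows that $\Delta_t\ge0$, and by definition
\begin{equation}\label{eq:ubar}
\bar u(\psi_x)=F_x(t+4\zeta)-\widehat F_x(t),\qquad
\bar u(\psi_x')=\widehat F_x(t+4\zeta)-F_x(t).
\end{equation}
Consider any $\psi$ with $\bar u\ge0$. The numbers $u_i$ lie in a subinterval of $[-1,1]$ of length $1$, so their mean square is at most $\frac14+\bar u^2\le\frac14+\bar u$. Since $\ln(1+w)\ge w-w^2$ for $w\ge-\frac12$,
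\[
\frac1L\sum_{i=1}^L\ln(1+\lambda u_i)\ge\lambda(1-\lambda)\,\bar u-\frac{\lambda^2}4 .
\]
Also $L=\lfloor(v+1)K\rfloor\ge vK$, where $K=\ln(1/\zeta)/(4\zeta^2)\ge1$. Lemma~\ref{lem:key} therefore gives
\[
\lambda(1-\lambda)\,\Ex\Delta_t\le\frac{\lambda^2}4+\lambda\zeta+\frac{v\ln(1/\zeta)}L\le12\zeta^2,
\]
that is,
\begin{equation}\label{eq:delta}
(1-4\zeta)\,\Ex\Delta_t\le3\zeta .
\end{equation}

It remains to integrate over $t$. For every $x$, Eq.~\eqref{eq:ubar} and the assumptions on $\varphi$ give
\[
h(x)\le4\zeta+\int_0^{1-4\zeta}\varphi\big(\widehat F_x(t+4\zeta)\big)\,dt
\le4\zeta+f(x)+2\int_0^{1-4\zeta}\Delta_t\,dt .
\]
The same holds with $h$ and $f$ exchanged. The last integral does not depend on $x$, and by Eq.~\eqref{eq:delta} its expectation is at most $3\zeta$. Hence $\Ex\|h-f\|_\infty\le4\zeta+6\zeta$.
\end{proof}

\subsubsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
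The number of examples is $Lm\le2^{d+4}d\ln(1/\zeta)/(\alpha\zeta^2)$. By Lemma~\ref{lem:stab} and Markov's inequality, $\|h-f\|_\infty<11\zeta$ with probability at least $1/11$.

Take $\tau=\frac14$ and $s=\frac1{16}$ in Lemma~\ref{lem:acc}. Since $\frac14-\frac1{16\ln2}>\frac5{32}$ and $\frac{4d+1}{m+1}\le\frac{5\alpha}{32}$, we get $D(B)\le\alpha$. If $x\notin B$, then $F_x(t)\ge\frac34$ for $t\le c(x)-6\zeta$ and $F_x(t)\le\frac14$ for $t\ge c(x)+6\zeta$. The integrand defining $f(x)$ equals $1$ on the first range and $0$ on the second, so $|f(x)-c(x)|\le6\zeta$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:aqs}]
If $\zeta>1/8$ or $\alpha>1$, output the constant $f=1/2$. If $d=0$, any two members of $\Cc$ differ by less than $4\zeta$ at every point, so output a fixed $f\in\Cc$. In all other cases Theorem~\ref{thm:main} applies, because $\fat_{2\zeta}(\Cc)\le\sfat_{2\zeta}(\Cc)=d$. Its guarantees imply the required ones, since
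\[
2(4/\zeta)^{d+1}=\frac{2^{d+4}}{\zeta^2}\,(2/\zeta)^{d-1}\ge\frac{2^{d+4}}{\zeta^2}
\qquad\text{and}\qquad
\frac{\zeta^d}{2(d+1)}\le\frac1{32}<\frac1{11}.\qedhere
\]
\end{proof}

\subsection{Stability does not imply online or private learnability}

The Boolean thresholds on $\mathbb N$ have $\fat_{2\zeta}=1$ for every $\zeta\le1/8$, so Theorem~\ref{thm:main} gives them a stable learner at every such precision. Yet their sequential dimension is infinite, and they cannot be learned even with approximate differential privacy~\cite{ALMM19}. Stability up to a ball is thus strictly weaker than the exact global stability of~\cite{BLM20}. This explains why no online learner was needed above.

\subsection{Consequences for quantum states}\label{sec:quantum}

Let $\U$ be a class of states on a fixed number of qubits and let $\M$ be a set of two-outcome measurements. Write $\Cc_\U$ for the class of functions $E\mapsto\Tr(E\rho)$ on $\M$, with $\rho\in\U$. The quantum form of Result~\ref{res:aqs} in~\cite{AQS21} is its specialization to $\Cc_\U$, in a setting where hypothesis functions on $\M$ are identified with states. With larger blocks, we can do without that identification.

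\begin{corollary}\label{cor:quantum}
Let $\alpha,\zeta,d$ be as in Theorem~\ref{thm:main}, with $\Cc=\Cc_\U$. There is a learner that uses at most $2^{d-2}d\ln^2(1/\zeta)/(\alpha\zeta^3)$ examples and outputs a mixture $\widehat\sigma$ of states in $\U$, with the following property. Given $\zeta$-precise examples for any $\rho\in\U$ and any $D$ on $\M$, some fixed state $\sigma$ satisfies
\[
\Pr\Big[\sup_{E\in\M}|\Tr(E\widehat\sigma)-\Tr(E\sigma)|<11\zeta\Big]\ge\frac1{11},
\qquad
\Pr_{E\sim D}\big[|\Tr(E\sigma)-\Tr(E\rho)|>12\zeta\big]\le\alpha .
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} with $\varphi(w)=w$ and $m=\lfloor d\ln(1/\zeta)/(2\alpha\zeta)\rfloor$, and let $\rho_i\in\U$ be the state fitted to block $i$. Then $h$ and $f$ are the functions of the states $\widehat\sigma=\frac1L\sum_i\rho_i$ and $\sigma=\Ex\rho_1$. The first claim follows from Lemma~\ref{lem:stab} and Markov's inequality. Lemma~\ref{lem:acc} with $\tau=6\zeta$ and $s=\zeta$ gives $4\zeta D(B)\le2d\ln(1/\zeta)/(m+1)$, so $D(B)\le\alpha$. For $x\notin B$ we have $|f(x)-c(x)|=|\Ex g_1(x)-c(x)|\le6\zeta+\tau=12\zeta$.
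\end{proof}

For $d\ge3$, this sample size is also smaller than the $T$ of Result~\ref{res:aqs}.

\section{Pure differential privacy implies stability}\label{sec:dp}

In~\cite{AQS21}, pure privacy leads to stability through representation dimension, one-way communication and online learning. Those links are of separate interest and we do not reprove them. To reach stability it is now enough to bound $\fat$, which the usual packing argument does (compare~\cite{BKN10}).

A $(\zeta,\frac14)$-$\PAC$ learner outputs, for every $c\in\Cc$ and $D$ and with probability at least $\frac34$, a function $h$ with $\Pr_{x\sim D}[|h(x)-c(x)|\ge\zeta]\le\frac14$. We need this only for exact labels. The learner is \emph{$\varepsilon$-differentially private} if changing one example changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

\begin{lemma}
If $\Cc$ has an $\varepsilon$-differentially private $(\zeta,\frac14)$-$\PAC$ learner that uses $k$ examples, then $\fat_{2\zeta}(\Cc)\le8\varepsilon k+3$.
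\end{lemma}

\begin{proof}
Suppose that functions $c_b\in\Cc$, $b\in\{0,1\}^r$, $2\zeta$-shatter the points $x_1,\dots,x_r$ with thresholds $a_j$. Let $D$ be uniform on these points. Say that $h$ \emph{decodes} $b$ if $\mathbf 1[h(x_j)>a_j]=b_j$ for at least $3r/4$ indices $j$. With target $c_b$, the output decodes $b$ with probability at least $\frac34$. By privacy, the output on one fixed dataset of size $k$ decodes each $b$ with probability at least $\frac34e^{-\varepsilon k}$. By Hoeffding's inequality, any fixed $h$ decodes a uniformly random $b$ with probability at most $e^{-r/8}$. Hence $r\le8\varepsilon k+8\ln\frac43\le8\varepsilon k+3$.
\end{proof}

For $\zeta\le1/8$, Theorem~\ref{thm:main} and Corollary~\ref{cor:quantum} now apply with $d=\lfloor8\varepsilon k+3\rfloor$. So a class of states that is learnable with pure privacy has a stable learner.

\begin{thebibliography}{AHMW26}\small

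\bibitem[Aar07]{Aar07} S.~Aaronson. The learnability of quantum states. \emph{Proc.\ Royal Society A}, 463, 2007.

\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.

\bibitem[AHLZ24]{AHLZ24} I.~Aden-Ali, M.~M.~H{\o}gsgaard, K.~G.~Larsen and N.~Zhivotovskiy. Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024. arXiv:2403.08831.

\bibitem[AHMW26]{AHMW26} N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem[ALMM19]{ALMM19} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.

\bibitem[AMM+26]{AMM26} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao and T.~Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

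\bibitem[AQS21]{AQS21} S.~Arunachalam, Y.~Quek and J.~Smolin. Private learning implies quantum stability. arXiv:2102.07171, 2021.

\bibitem[Ass83]{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Ann.\ Inst.\ Fourier}, 33(3), 1983.

\bibitem[BKN10]{BKN10} A.~Beimel, S.~P.~Kasiviswanathan and K.~Nissim. Bounds on the sample complexity for private learning and private data release. \emph{TCC}, 2010.

\bibitem[BLM20]{BLM20} M.~Bun, R.~Livni and S.~Moran. An equivalence between private classification and online prediction. \emph{FOCS}, 2020. Corrected version: arXiv:2003.00563v3, 2021.

\bibitem[Bre96]{Bre96} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.

\bibitem[CS89]{CS89} K.~L.~Clarkson and P.~W.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput.\ Geom.}, 4, 1989.

\bibitem[GGKM21]{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. \emph{STOC}, 2021.

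\bibitem[Gol21]{Gol21} N.~Golowich. Differentially private nonparametric regression under a growth condition. \emph{COLT}, 2021. arXiv:2111.12786.

\bibitem[HIY25]{HIY25} M.~Hopkins, R.~Impagliazzo and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

\bibitem[HKS19]{HKS19} S.~Hanneke, A.~Kontorovich and M.~Sadigurschi. Sample compression for real-valued learners. \emph{ALT}, 2019. arXiv:1805.08254.

\bibitem[JKT20]{JKT20} Y.~H.~Jung, B.~Kim and A.~Tewari. On the equivalence between online and private learnability beyond binary classification. \emph{NeurIPS}, 2020.

\bibitem[Lon01]{Lon01} P.~M.~Long. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. \emph{COLT}, 2001.

\bibitem[MY16]{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J.\ ACM}, 63(3), 2016.

\bibitem[MY26]{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

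\bibitem[RST10]{RST10} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: random averages, combinatorial parameters, and learnability. \emph{NIPS}, 2010.

\bibitem[Sau72]{Sau72} N.~Sauer. On the density of families of sets. \emph{J.\ Combin.\ Theory Ser.\ A}, 13, 1972.

\bibitem[She72]{She72} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J.\ Math.}, 41, 1972.

\bibitem[VC71]{VC71} V.~N.~Vapnik and A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab.\ Appl.}, 16, 1971.

\bibitem[Zha26]{Zha26} G.~Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

\bibitem[Zou26]{Zou26} L.-Y.~Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

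\end{thebibliography}
\end{document}
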